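# Tight Round Bounds for the Stochastic Block Model in the $s$-space MPC Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery in the stochastic block model with $k$ clusters of size $n$ and edge probabilities $p>q$, in the Massively Parallel Computation (MPC) model with $s=\Omega(\log n)$ words per machine. The algorithms of Li, Peng and Zhu for this setting spend at least order $\log_s n$ rounds, however well separated the clusters are. We ask whether this cost is necessary.

It is not. Polynomially above the Kesten–Stigum bound, $O(\lceil\log_s\frac{k}{p-q}\rceil)$ rounds and near-linear total space suffice. We prove unconditionally that this is optimal when $k$ is polynomial in $s/(p-q)$, and also when $\ln^2k\ge C\ln(p/q)\ln n$. Between these ranges the bound can be beaten, and a phase transition appears. For constant $p,q$ and $s=\Theta(\log n)$, five rounds suffice for all $k\le e^{c\sqrt{\ln n}}$, whereas the round complexity is $\Theta(\log k/\log\log n)$ for $e^{C\sqrt{\ln n}}\le k\le n^{1-\varepsilon}$. The lower bounds hold even for partial recovery, and for algorithms that respect the memory limit only on typical inputs.

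## 1 Introduction

In the *stochastic block model* SBM$(n,p,q,k)$, the vertex set $V=[N]$, $N=kn$, is divided uniformly at random into clusters $V_1,\dots,V_k$ of size $n$. Each pair is an edge independently, with probability $p$ inside a cluster and $q$ across clusters, where $0<q<p$. *Exact recovery* asks for vertex labels that agree precisely within clusters. Throughout, $2\le k\le n$, $m$ is the expected number of edges, and
$$\Delta=p-q,\qquad \rho=p+(k-1)q,\qquad n_0=\rho/\Delta^2 .$$
Thus $n_0$ is the cluster size at which the parameters meet the Kesten–Stigum bound.

Cohen-Addad, Mallmann-Trenn and Saulpic [CMS22] gave MPC algorithms for this problem with polynomial local memory. Li, Peng and Zhu [LPZ23] treated the *$s$-space model*, where a machine may have only $s=\Theta(\log n)$ words. If $\Delta/\sqrt{kp}\ge\tilde\Omega(n^{-\frac12+\frac1{2(r-1)}})$, they need $O(kr\log_s n)$ rounds with $\tilde O(m)$ total space, or $O(r\log_s n)$ rounds with $\tilde O(km)$ total space. Under a stronger condition they reach $O(\log_s n)$ rounds.

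It is tempting to regard $\log_s n$ as the final answer. It is the cost of a single broadcast, and it is a lower bound for worst-case connectivity [RVW18]. Moreover, all $n$ vertices of a cluster must agree on its name. We ask: *can the clusters be recovered in less time than it takes to broadcast one word, and if so, what determines the number of rounds?*

### 1.1 Our Results

"With high probability" means with probability $1-O(1/n)$. Our first algorithm replaces $n$ by $k/\Delta$ inside the logarithm.

**Theorem 1.1.** *Let $3\le r\le\ln N$ be an integer, and suppose $n^{1-\frac1{r-1}}\ge Cn_0\ln^5N$ for a large constant $C$. With high probability, the clusters can be recovered exactly using $\tilde O(m)$ total space and*
$$O\Big(\Big\lceil\log_s\frac k\Delta\Big\rceil+r\Big\lceil\log_s\frac\rho\Delta\Big\rceil\Big)\le O\Big(r\Big\lceil\log_s\frac k\Delta\Big\rceil\Big)\quad\text{rounds.}$$

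Since $\rho\le kp$, the hypothesis is weaker than that of [LPZ23]. The factor $k$ in their rounds or space is also gone. Our second algorithm removes even the logarithmic dependence on $k$, for values of $k$ far beyond any polynomial in $\log n$.

**Theorem 1.2.** *For every $\delta>0$ there are $c,C>0$ with the following property. If $\Delta\ge\delta$, $s\ge C\ln n$ and*
$$\ln k+\frac{\ln^2k}{\ln(p/q)}\le c\ln n,$$
*then a deterministic five-round algorithm with $O(m)$ total space recovers the clusters exactly with high probability.*

For the lower bounds, let $\mu_i$ be the empirical distribution of the output labels on $V_i$. The *advantage* of an algorithm is $\frac12\mathbb E\|\mu_1-\mu_2\|_2^2$. It is the probability that two random vertices of one cluster get equal labels, minus the same probability for vertices of different clusters. Exact recovery with probability $\alpha$ gives advantage at least $\alpha$. Both lower bounds allow any polynomial number of machines, with constants depending on its exponent. The number of rounds is $R\ge1$.

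**Theorem 1.3.** *Every $R$-round algorithm has advantage at most $s^{O(R)}(\Delta+1/n)$.*

**Theorem 1.4.** *There are $c,C>0$ such that, if $q\le3/4$ and $\ln^2k\ge C\ln(p/q)\ln n$, every algorithm with $R\le c\log_sk$ rounds has advantage $O(k^{-1/2})$.*

Let $R^*$ be the least number of rounds needed for exact recovery with probability $2/3$ on polynomially many machines.

**Corollary 1.5.** *Let $q\le3/4$ and $n_0\le n^{1-\varepsilon}$ for a constant $\varepsilon>0$.*

1. *If $k\le(s/\Delta)^{O(1)}$ or $\ln^2k\ge C\ln(p/q)\ln n$, then $R^*=\Theta(\lceil\log_s(k/\Delta)\rceil)$.*
2. *If $p,q$ are constants, then $R^*\le5$ for $k\le e^{c\sqrt{\ln n}}$, and $R^*=\Theta(\lceil\log_sk\rceil)$ for $k\ge e^{C\sqrt{\ln n}}$. Here $c,C$ depend on $p,q$.*

*Proof.* The upper bounds are Theorem 1.1 with constant $r$, and Theorem 1.2. Since $\Delta\ge1/n_0\ge1/n$, Theorem 1.3 gives $R^*=\Omega(\log_s(1/\Delta))$. Theorem 1.4 gives $R^*=\Omega(\log_sk)$ in its range. ∎

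With logarithmic memory, raising $k$ to a constant power can therefore raise the round complexity from at most five to $\Theta(\sqrt{\log n}/\log\log n)$.

The bounds also meet for sparse graphs near the threshold. Let $p/q>1$ be constant, let $k$, $s$ and $np$ be polylogarithmic, and let $np\ge Ck\ln^6n$. Theorem 1.1 with $r=1+\lceil\ln n/\ln\ln n\rceil$ and Theorem 1.3 give $R^*=\Theta(\log n/\log\log n)$. Where it applies in this range, [LPZ23] gives at best the square of this.

We do not determine $R^*$ everywhere. The open cases include the window between the constants $c$ and $C$, intermediate $k$ when $\Delta=o(1)$, and dense graphs with $n_0=n^{1-o(1)}$.

### 1.2 Our Techniques

Both algorithms name a cluster by its smallest vertex. This vertex is one of the first $O(k\log n)$ vertices, which we call *anchors*. The name needs no broadcast, because every edge at an anchor already carries a copy of it.

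For Theorem 1.1, we cut the graph into pieces just large enough to be solvable and add the anchors to each piece. For Theorem 1.2, we test many fixed small vertex sets for being cliques. Very few pass, and most that pass lie inside one cluster. Since only these send messages, a vertex can use far more than $s$ tests in one round.

The lower bounds simulate the algorithm by a bounded-depth circuit. For Theorem 1.3, note that exchanging two clusters leaves the graph unchanged, so the algorithm must break a symmetry. Bounded fan-out limits how many outputs one vertex can affect, and the circuit limits how many vertices affect a typical output. Poincaré's inequality then shows that the symmetry survives. For Theorem 1.4, we show that erasing all the planted structure changes few outputs.

### 1.3 Related Work

Unconditional MPC lower bounds by the polynomial method are due to Roughgarden, Vassilvitskii and Wang [RVW18]. Charikar, Ma and Tan [CMT20] extended them to promise problems. These arguments need the load limit to hold on every input. Our five-round algorithm does not have this property: it overflows on the complete graph.

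Simulating parallel machines by bounded-depth circuits is classical [SV84], as is counting the processors that one input can affect [CDR86]. In Section 7, the step of examining the first gate whose dependence on the planted edges becomes large is Rossman's [Ros08]. Chen and Flum [CF16] showed that $\mathrm{AC}^0$ cannot detect a planted clique of size $n^{1-\varepsilon}$. We need to handle all $k$ clusters at once and growing depth. We also need an estimate that pays for the depth once per vertex of a subgraph, rather than once per edge (Lemma 7.1). This is what locates the transition.

The power iteration of [LPZ23] builds on Mukherjee and Zhang [MZ24]. Section 5 uses four further known ideas: logarithmically many random starting vectors [Mac23], fresh edges in every iteration [FPV15], stitching together clusterings of overlapping subgraphs [MSB21], and shifted grids [Cha98].

## 2 Preliminaries

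Write $\Lambda=\ln N$, and write $\sigma(v)=i$ if $v\in V_i$. We assume that $n$ is large and that $s$ is at least a large constant times $\Lambda$. We use the Chernoff bound (also for sampling without replacement) and the inequalities of Hoeffding and Bernstein.

**The MPC model.** Words have $O(\log n)$ bits. Machines are numbered and know $n,k,p,q$. Local computation is free. In a round, each machine sends at most $s$ words, and we count the words it keeps as sent to itself. Its *state* is the list of words it has just received, with their senders. A run fails if some machine receives more than $s$ words. The label of each vertex is output by a machine fixed in advance, which serves at most $s$ vertices. We describe algorithms on virtual machines with at most $s$ words each. These can be packed into real machines with constant-factor overhead.

Our algorithms work for every initial placement of the edges and use no shared randomness. They do use the randomness of the partition. A fixed partition can be handled by permuting the vertex names at random. This is free with shared randomness and costs $O(\log_sn)$ extra rounds otherwise.

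Our lower bounds allow shared randomness. They also let the algorithm choose any *oblivious placement*: a map from vertex pairs to machines, independent of the graph, that says where each edge starts. This covers algorithms for arbitrary placements with total space at least $10m$, since a uniformly random placement then overflows with probability $o(1)$.

We use two known results.

**Theorem 2.1** ([Goo99, GSZ11]). *Sorting and prefix computations on $J$ words take $O(\lceil\log_sJ\rceil)$ rounds and $O(J+s)$ total space, deterministically.*

**Theorem 2.2** ([Tal17]). *If a $\pm1$-valued function $f$ is computed by an unbounded fan-in AND/OR/NOT circuit of depth $D$ and size $T$, then $\sum_{|S|\ge x}\hat f(S)^2\le2\cdot2^{-x/O(\log T)^{D-1}}$ for all $x\ge0$.*

## 3 Basic Properties of the $s$-space MPC Model

Fix an $R$-round algorithm on $N^{O(1)}$ machines, its coins and its placement. We may assume $R\le\Lambda$, since otherwise Theorems 1.3 and 1.4 are trivial or vacuous.

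Extend the algorithm to all graphs as follows. A machine that receives more than $s$ words enters a state $\bot$, in which it sends nothing and outputs a default label. Successful runs are unchanged. Let $f_v(G)$ be the label of $v$ on input $G$. We bound the advantage of this extended algorithm.

**Lemma 3.1.** *Adding or deleting one edge changes at most $L=s(2s)^R$ labels.*

*Proof.* Initially the two runs differ at no more than one machine. After a round, they can differ at a machine only if, in one of the runs, it was sent a word by a machine at which they already differed. So each round multiplies the number of differing machines by at most $2s$. ∎

Treat the placement as round $0$, in which the senders are the vertex pairs. For each round, each machine $j$ and each index $i$, define a *register*. Its value is the list of words sent to $j$ in that round by the first $i$ senders, with their senders, or $\bot$ if there are more than $s$ such words.

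There are $N^{O(1)}$ registers, and every state is a register. Each register is a function of two earlier objects: the register for index $i-1$, and the state or input bit of sender $i$.

**Lemma 3.2.** *There is $K=s^{O(R)}$ with the following property. Take a $\pm1$-valued function of one register, and replace each input bit by a Boolean function of at most two new variables. The resulting function $f$ satisfies*
$$\sum_S|S|^v\hat f(S)^2\le2\,v!\,K^v\qquad\text{for every integer }v\ge1 .$$

*Proof.* A register $g$ takes $2^{O(s\Lambda)}=2^{O(s^2)}$ values. We build a gate for every event $g=\alpha$.

A value $\alpha\ne\bot$ prescribes the possibly empty message of each of the first $i$ senders. So $g=\alpha$ is an AND, over these senders, of an OR over the sender's states that produce the prescribed message. The event $g=\bot$ is the negated OR of the other events.

Hence $f$ has a circuit of depth $O(R)$ and size $2^{O(s^2)}$. By Theorem 2.2, $\sum_{|S|\ge x}\hat f(S)^2\le2e^{-x/K}$ for some $K=s^{O(R)}$. Integrating against $vx^{v-1}\,dx$ gives the claim. ∎

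## 4 The Algorithm Based on Clique Counting

In this section we prove Theorem 1.2. Constants may depend on $\delta$.

### 4.1 A Sequential Algorithm Based on Counting Cliques

Let $\beta=\ln(p/q)\ge\delta$. For large constants $C_1,C_2$, put
$$t=\Big\lceil C_1+\frac{4\ln k}\beta\Big\rceil,\qquad\pi=k^{1-t}p^{\binom t2},\qquad w=\lceil C_2\Lambda/\pi\rceil .$$
The choice of $t$ gives
$$tk(q/p)^{t/2}\le te^{-\delta t/4}\le\delta/8.\tag{1}$$
Both $t^2$ and $\ln(k/\pi)$ are $O(\ln k+\ln^2k/\beta)$. So for small $c$ we have $t^2\le\Lambda$ and $k/\pi\le N^{0.1}$.

Let the anchor set $A$ be an initial segment of $V$ such that $100k\Lambda\le|A|\le100k\Lambda+t$ and $t$ divides $N-|A|$. Let $A'$ consist of the next $|A|$ vertices. With high probability, every cluster has between $1$ and $200\Lambda$ vertices in each of $A$ and $A'$.

Identify $V\setminus A$ with $[t]\times\mathbb Z_M$, and let $Y=w|A|$. For $x\in\mathbb Z_M$ and $y\in[Y]$, the set $\{(i,x+iy):i\in[t]\}$ is a *line* of slope $y$. Since $tY\le N^{0.2}<M$, two distinct lines share at most one vertex.

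Divide the slopes among the anchors, $w$ to each. Then every $v\notin A$ lies on exactly $w$ lines *owned* by each anchor. A line is *full* if it is a clique. The *witness* of $v$ on a line is the next vertex of that line, in the cyclic order of $[t]$.

> **Algorithm CliqueCount.**
> 1. For $v\notin A$ and $a\in A$, let $X(v,a)$ be the number of full lines through $v$, owned by $a$, on which the witness of $v$ is adjacent to $a$.
> 2. Vertex $v$ *accepts* $a$ if $X(v,a)\ge\frac{p+q}2w\pi$. Its label is the smallest anchor it accepts.
> 3. Each anchor takes the label of a vertex of $A'$ that accepts it.

**Lemma 4.1.** *With high probability, the following holds for all $v\notin A$ and $a\in A$. At most $2w\pi$ full lines through $v$ are owned by $a$, and $v$ accepts $a$ if and only if $\sigma(v)=\sigma(a)$.*

*Proof.* Fix $v$ and $a$. The event concerns a fixed set of $\ell\le\sqrt N$ vertices. Each assignment of clusters to them has probability at most $(n/(N-\ell))^\ell\le4k^{-\ell}$. At the cost of a factor $4$ in the failure probability, we may therefore assume that their clusters are independent and uniform. Given $\sigma(v)$ and $\sigma(a)$, the $w$ lines are then independent trials.

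A line is full and inside one cluster with probability $\pi$. Now suppose that the most frequent cluster on the line occurs exactly $t-u$ times, where $u\ge1$. There are at most $k(tk)^u$ such assignments. In each of them, every vertex differs in cluster from at least $u$ others, so at least $tu/2$ pairs cross clusters. By (1), the line is full and not inside one cluster with probability at most
$$\pi\sum_{u\ge1}\big(tk(q/p)^{t/2}\big)^u\le\delta\pi/4 .$$
By symmetry, conditioning on $\sigma(v)$ changes neither probability.

The expected number of full lines is thus at most $(1+\delta/4)w\pi$. The mean of $X(v,a)$ is at least $pw\pi$ if $\sigma(v)=\sigma(a)$, and at most $(q+\delta/4)w\pi$ otherwise. In both cases it is at least $\delta w\pi/4$ from the threshold, on the correct side. The Chernoff bound gives failure probability $e^{-\Omega(\delta^2w\pi)}\le N^{-4}$. A union bound over $v$ and $a$ finishes the proof. ∎

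Consequently, CliqueCount labels every vertex with the smallest vertex of its cluster.

### 4.2 Implementation in the $s$-space MPC Model

*Proof of Theorem 1.2.* Use one virtual machine for each line, for each pair $(v,a)\in(V\setminus A)\times A$, and for each vertex. The five rounds are as follows.

1. An edge inside a line is sent to that line's machine. An edge $\{u,a\}$ with $u\notin A$ and $a\in A$ is sent to machine $(u,a)$.
2. A full line owned by $a$ sends the name of each of its vertices $v$ to machine $(u,a)$, where $u$ is the witness of $v$.
3. If machine $(u,a)$ holds the edge $\{u,a\}$, it sends a token to $(v,a)$ for each name $v$ it received.
4. Machine $(v,a)$ now has $X(v,a)$ tokens. If $v$ accepts $a$, it sends $a$ to the machine of $v$.
5. Each $v\in A'$ sends its label to the anchors it accepts.

A line has at most $t^2\le\Lambda$ edges. By Lemma 4.1 and the bounds on $A$ and $A'$, all other loads are $O(\Lambda)$. The space used beyond the input is $O(NY\Lambda)=o(Nn)=o(m)$. ∎

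## 5 The Algorithm Based on Layered Power Iterations

In this section we prove Theorem 1.1.

### 5.1 A Sequential Algorithm Based on Small Subgraphs

Choose a large constant $C_3$, and then a much larger constant $C_4$. Put
$$b=\lceil C_3\Lambda\rceil,\qquad h=\Big\lceil(C_4n_0\Lambda^4)^{\frac{r-1}{r-2}}\Big\rceil,\qquad\eta=15\sqrt{n_0\Lambda/h}.$$
The hypothesis with $C\ge6C_4$ gives $n\ge3rh$. Also $n_0\ge1/\Delta\ge1$, and
$$1/N\le\eta\le15\,C_4^{-1/2}\Lambda^{-3/2},\qquad\eta^{r-1}\sqrt h\le1.\tag{2}$$

Let $A$ consist of the first $\lceil10k\Lambda\rceil$ vertices. With high probability, $A$ meets every cluster and so contains its smallest vertex. Cut $V\setminus A$ into at least two groups $W_1,W_2,\dots$, indexed cyclically, with sizes between $rkh$ and $2rkh$.

*Job $j$* uses fixed disjoint layers $L_0,\dots,L_{r-1}\subseteq W_j$ of size $kh$, and the last layer $L_r=W_{j+1}\cup A$. Between consecutive layers it samples an independent dummy graph $G'$ with edge probability $q$. Subtracting $G'$ centres the adjacency matrix without a sum over a whole layer.

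> **Algorithm LayeredPower (job $j$).**
> 1. Choose $x_0(u)\in\{\pm\sqrt h\}$ independently and uniformly for $u\in L_0$.
> 2. For $i=0,\dots,r-1$ and $v\in L_{i+1}$, let $x_{i+1}(v)$ be $\frac1{h\Delta}\sum_{u\in L_i}(G_{uv}-G'_{uv})x_i(u)$, rounded to a multiple of $1/N$.
> 3. Run steps 1–2 $b$ times with independent signs. For $v\in L_r$, collect the values $x_r(v)$ in a vector $X(v)\in\mathbb R^b$.
> 4. Give $v\in L_r$ the keys $\big(\tau,\lfloor X(v)+\frac\tau{b+1}\mathbf 1\rfloor\big)$ for $\tau=0,\dots,b$. Label $v$ with the smallest vertex that shares a key with it.

**Lemma 5.1.** *With high probability, in every job and for all $u,v\in L_r$, the distance $\|X(u)-X(v)\|_\infty$ is less than $1/(b+1)$ if $\sigma(u)=\sigma(v)$, and greater than $1$ otherwise.*

*Proof.* With high probability, every layer $L_i$ with $i<r$ has $(1\pm\eta)h$ vertices in every cluster. Fix such a partition, and consider one run of steps 1–2. Define
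$$a_i(\ell)=\frac1h\sum_{u\in L_i\cap V_\ell}x_i(u),\qquad M_i=\|x_i\|_\infty,\qquad B=7\sqrt\Lambda .$$
Each concentration estimate below fails with probability $O(N^{-12})$, so we may assume them all, in all runs and jobs. First, Hoeffding's inequality gives $|a_0(\ell)|\le B$.

The edges between $L_i$ and $L_{i+1}$ are independent of $x_0,\dots,x_i$. Given these vectors, the unrounded value of $x_{i+1}(v)$ is $a_i(\sigma(v))+\xi_v$, where the $\xi_v$ are independent. Each $\xi_v$ is a sum of independent centred terms of magnitude at most $2M_i/(h\Delta)\le2n_0M_i/h$. Its variance is at most $4h\rho M_i^2/(h\Delta)^2=4n_0M_i^2/h$. Bernstein's inequality gives
$$|\xi_v|\le\eta M_i\qquad\text{and, if }i+1<r,\qquad\Big|\frac1h\sum_{v\in L_{i+1}\cap V_\ell}\xi_v\Big|\le\frac{\eta M_i}{\sqrt h}.$$
Hence, for $i+1<r$,
$$M_{i+1}\le\max_\ell|a_i(\ell)|+\eta M_i+\frac1N,\qquad|a_{i+1}(\ell)-a_i(\ell)|\le\eta|a_i(\ell)|+\frac{\eta M_i}{\sqrt h}+\frac2N .$$
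By (2), $r\eta B$ and $b\eta B$ are smaller than any prescribed constant when $C_4$ is large. Induction on $i\le r-1$ now yields
$$|a_i(\ell)-a_0(\ell)|\le3i\eta B,\qquad|a_i(\ell)|\le2B,\qquad M_i\le\min\{\sqrt h,\ 4B+\eta^i\sqrt h\}.$$
In particular $M_{r-1}\le5B$, by (2). Therefore every $v\in L_r$ satisfies
$$|x_r(v)-a_{r-1}(\sigma(v))|\le6\eta B<\frac1{2(b+1)},\qquad|x_r(v)-a_0(\sigma(v))|\le4r\eta B\le\frac14 .$$
The first inequality proves the claim for vertices of the same cluster.

For $\ell\ne\ell'$, the difference $a_0(\ell)-a_0(\ell')$ is $h^{-1/2}$ times a sum of at least $h$ independent signs. By the central limit theorem, its magnitude is at least $2$ with probability bounded below by an absolute constant. For large $C_3$, this happens in one of the $b$ runs with probability at least $1-N^{-12}$. The second inequality then proves the claim for different clusters. ∎

**Lemma 5.2.** *With high probability, LayeredPower labels every vertex with the smallest vertex of its cluster.*

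*Proof.* By Lemma 5.1, vertices of different clusters share no key. In each coordinate, the values of one cluster lie in an interval shorter than $1/(b+1)$, so at most one shift $\tau$ splits them. There are $b$ coordinates and $b+1$ shifts. So for some shift, all vertices of the cluster in $L_r$ have the same key. They include the smallest vertex of the cluster, because $A\subseteq L_r$. ∎

### 5.2 The MPC Algorithm

*Proof of Theorem 1.1.* All jobs run in parallel. The anchors take their labels from job $1$.

*Storing the edges.* For each vertex $v$ of a job, cut each adjacent layer into fixed blocks of $\lceil k/\rho\rceil$ vertices, the last possibly smaller. A *bucket* stores the edges of $G$ and $G'$ from $v$ to one block.

Any $i$ given vertices lie in the cluster of $v$ with probability at most $k^{-i}$. So any $\ell$ given vertices are all adjacent to $v$ with probability at most $(q+\Delta/k)^\ell=(\rho/k)^\ell$. A bucket therefore has $\ell$ or more edges of $G$ with probability at most $2^\ell/\ell!$, and the same holds for $G'$. With high probability, all buckets have size $O(\Lambda)$.

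Since $h\rho\ge n_0\rho\ge1$, a vertex has $O(rh\rho)$ buckets in a job. The jobs have total size $O(N)$, so there are $O(Nrh\rho)=O(m)$ buckets.

An edge of $G$ belongs to $O(1)$ buckets, whose addresses are determined by its endpoints. Edges of $G'$ are sampled by the buckets of the lower layer. So the buckets are filled in $O(1)$ rounds. They are copied $b$ times in $O(1)$ further rounds, by scattering their words and then sending each word $b$ times.

*The iterations.* In one iteration, a vertex sends its value down a tree of fan-out $\Omega(s)$ to its buckets. The values cross the edges and are summed up the corresponding trees at the other endpoints. This takes $O(\lceil\log_s(rh\rho)\rceil)$ rounds. We have
$$h\rho=O(\Lambda^8)\,(\rho/\Delta)^2\,n_0^{1/(r-2)},\qquad n_0\le k/\Delta^2,\qquad r\le\Lambda\le s.$$
So the $r$ iterations take $O(r\lceil\log_s(\rho/\Delta)\rceil+\log_s(k/\Delta))$ rounds.

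*The labels.* Each job picks a random point modulo a fixed prime of order $N^{10}$ and broadcasts it within the job. It compresses each key to $O(1)$ words by evaluating the key, read as a polynomial, at that point. With high probability no two distinct keys collide.

A job has $O(rkhb)=(k\Lambda/\Delta)^{O(1)}$ keys. By Theorem 2.1, the broadcast and step 4 take $O(\lceil\log_s(k/\Delta)\rceil)$ rounds. The total space is $\tilde O(m)$, and correctness follows from Lemma 5.2. ∎

## 6 The Lower Bound Based on Exchanging Two Clusters

*Proof of Theorem 1.3.* Generate the input as follows.

- Choose $V_3,\dots,V_k$, and arrange the other $2n$ vertices at random into ordered pairs $(u_i,u_i')$.
- Choose $z\in\{\pm1\}^n$ uniformly. Put $u_i$ in $V_1$ and $u_i'$ in $V_2$ if $z_i=1$, and the other way round otherwise.
- Give each vertex pair $e$ an independent uniform $U_e\in[0,1]$. It is an edge if $U_e\le q$, or if $U_e\le p$ and it lies inside a cluster.

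Call a pair $e\subseteq V_1\cup V_2$ *critical* if $q<U_e\le p$. With probability at least $1-1/N$, every vertex is in at most $d=O(n\Delta+\Lambda)$ critical pairs. This event does not involve $z$, and its complement contributes at most $1/N$ to the advantage.

Let $\phi$ assign independent uniform signs to all possible labels, and put
$$y_v=\phi(f_v(G)),\qquad F=\langle\phi,\mu_1-\mu_2\rangle=\frac1n\sum_{i=1}^nz_i(y_{u_i}-y_{u_i'}).$$
Then $\mathbb E_\phi F^2=\|\mu_1-\mu_2\|_2^2$.

Fix everything except $z$, and assume the bound on critical pairs. The vectors $z$ and $-z$ give the same graph. So $F(-z)=-F(z)$, and $\mathbb E_zF=0$.

Let $z^i$ be $z$ with coordinate $i$ flipped. Let $X_i(z)$ count the vertices $v\in V_1\cup V_2$ with $y_v(z)\ne y_v(z^i)$. Then $|F(z)-F(z^i)|\le(4+2X_i)/n$. We bound $X_i$ in two ways.

The flip changes only critical pairs at $u_i$ and $u_i'$. So Lemma 3.1 gives $X_i\le2dL$.

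Each edge indicator depends on at most two coordinates of $z$. So Lemma 3.2 shows that the total influence $\sum_S|S|\hat y_v(S)^2$ of each $y_v$ is at most $2K$. Summing over $v$ gives $\sum_i\mathbb EX_i\le4nK$.

Poincaré's inequality on the cube now gives
$$\mathbb E_zF^2\le\frac14\sum_i\mathbb E\big(F(z)-F(z^i)\big)^2\le\frac1{n^2}\sum_i\mathbb E(2+X_i)^2\le\frac{(2+2dL)(2+4K)}n .$$
Since $K$, $L$ and $\Lambda$ are all $s^{O(R)}$, this is at most $s^{O(R)}(\Delta+1/n)$. ∎

## 7 The Lower Bound Based on Erasing the Clusters

In this section we prove Theorem 1.4. Write $G=G_0\cup Z$. Here $G_0\sim G(N,q)$ is independent of $(\sigma,Z)$, and $Z$ contains each pair inside a cluster independently with probability $\gamma=\Delta/(1-q)\le4\Delta$.

For a set $H$ of pairs, let $v(H)$ be the number of vertices it covers. If $v(H)=v\le N/2$, then
$$\Pr[H\subseteq Z]\le\gamma^{|H|}(2/k)^{v/2}.\tag{3}$$
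To see this, reveal the clusters along a rooted spanning forest of $H$. At least $v/2$ vertices are not roots. Each of them joins its parent's cluster with conditional probability at most $n/(N-v)\le2/k$.

### 7.1 Counting the Subgraphs That Affect a Register

For a real function $f$ on graphs, define
$$D_Hf(G_0)=\sum_{J\subseteq H}(-1)^{|H\setminus J|}f\big((G_0\setminus H)\cup J\big).$$
Call $H$ *live* for a register $g$ if $D_H(\psi\circ g)(G_0)\ne0$ for some real function $\psi$. This event depends only on $G_0\setminus H$.

**Lemma 7.1.** *For every register $g$ and every $v\ge2$,*
$$\sum_{H:\,v(H)=v}\gamma^{|H|}\Pr[H\text{ is live for }g]\le2(2K)^v(p/q)^{16v^2}.$$

*Proof.* Generate $G_0$ in two stages. First, declare each pair *free* with probability $q/2$, and make each other pair an edge with probability $(3q/4)/(1-q/2)\le1$. Second, give the free pairs uniform bits.

Let $\phi$ assign independent uniform signs to the values of $g$. Let $f$ be $\phi\circ g$ after the first stage, viewed as a function of the free bits.

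We have $D_H(\phi\circ g)(G_0)=\langle\phi,\omega\rangle$ for an integer vector $\omega$, which is nonzero when $H$ is live. In that case $\mathbb E_\phi\langle\phi,\omega\rangle^2\ge1$. The event that all of $H$ is free has probability $(q/2)^{|H|}$ and is independent of liveness. By Parseval's identity,
$$(q/2)^{|H|}\Pr[H\text{ live}]\le\mathbb E\big[\mathbf 1_{H\text{ free}}\,(D_Hf)^2\big]=4^{|H|}\,\mathbb E\sum_{S\supseteq H}\hat f(S)^2 .$$
So the sum in the lemma is at most
$$\mathbb E\sum_S\hat f(S)^2\sum_{H\subseteq S,\ v(H)=v}(32\Delta/q)^{|H|}.$$

A set $S$ covers at most $2|S|$ vertices. Choosing first the vertices of $H$ and then its pairs, we bound the inner sum by
$$\frac{(2|S|)^v}{v!}(1+32\Delta/q)^{\binom v2}\le\frac{(2|S|)^v}{v!}(p/q)^{16v^2}.$$
Here we used $1+32\Delta/q\le(1+\Delta/q)^{32}$. Lemma 3.2 completes the proof. ∎

### 7.2 Most Outputs Ignore the Clusters

Given $G_0$ and $Z$, let $\mathcal Q$ be the subcube of graphs that agree with $G_0$ outside $Z$. It contains both $G_0$ and $G$. On $\mathcal Q$, every function $\psi\circ g$ is a multilinear polynomial in the edge indicators of $Z$. We identify its monomials with sets $H\subseteq Z$.

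The *width* of $g$ is the largest $v(H)$ over all monomials $H$ of all these polynomials. It is either $0$ or at least $2$. If it is $0$, then $g(G)=g(G_0)$. The same definition gives an input bit width at most $2$.

**Lemma 7.2.**

1. *If $g$ is a function of $g_1$ and $g_2$, then its width is at most the sum of their widths.*
2. *If $g$ has width $v>0$, then some $H\subseteq Z$ with $v(H)=v$ is live for $g$.*

*Proof.* For part 1, every $\psi\circ g$ is a linear combination of products $\mathbf 1[g_1=\alpha_1]\,\mathbf 1[g_2=\alpha_2]$.

For part 2, take a polynomial $\psi\circ g$ with a monomial that covers $v$ vertices. Extend this monomial to an inclusion-maximal monomial $H$ of the same polynomial. By the definition of width, $v(H)=v$. At every point of $\mathcal Q$, including $G_0$, the value of $D_H(\psi\circ g)$ is the nonzero coefficient of $H$. ∎

*Proof of Theorem 1.4.* Suppose there are at most $N^a$ registers, and set
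$$t=\lceil4(a+1)\ln N/\ln k\rceil .$$
Then $2\le t\le N/4$. For large $C$, the hypothesis on $k$ gives $(p/q)^{64t}\le k^{1/4}$. For small $c$, the hypothesis on $R$ gives $8K^2\le k^{1/4}$.

Liveness is independent of $Z$. So by Lemma 7.2(2), inequality (3) and Lemma 7.1, every register $g$ satisfies
$$\Pr[g\text{ has width }v]\le2\Big(\frac{8K^2(p/q)^{32v}}k\Big)^{v/2}\le2k^{-v/4}\qquad(2\le v\le2t).\tag{4}$$

Suppose some register has width greater than $t$. By Lemma 7.2(1), the first such register has width at most $2t$. By (4) and a union bound, this happens with probability $O(N^ak^{-t/4})=O(1/N)$.

Now apply (4) to the final state of the machine that outputs the label of $u$. We obtain
$$\Pr[f_u(G)\ne f_u(G_0)]\le O(1/N)+\sum_{v\ge2}2k^{-v/4}=O(k^{-1/2}).$$

Let $\mu_i'$ be the empirical distribution of the labels $f_u(G_0)$ on $V_i$. Then $\|\mu_i-\mu_i'\|_2^2$ is at most twice the fraction of vertices in $V_i$ whose two labels differ. By symmetry among the clusters, $\mathbb E\|\mu_i-\mu_i'\|_2^2=O(k^{-1/2})$.

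The labels $f_u(G_0)$ are independent of the partition. Let $\theta$ be the probability that they agree on two distinct random vertices. Then $\mathbb E\|\mu_i'\|_2^2=\frac1n+(1-\frac1n)\theta$ and $\mathbb E\langle\mu_1',\mu_2'\rangle=\theta$. Hence $\mathbb E\|\mu_1'-\mu_2'\|_2^2\le2/n$.

The triangle inequality and $k\le n$ now give $\mathbb E\|\mu_1-\mu_2\|_2^2=O(k^{-1/2})$. ∎
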